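# Doubly Logarithmic Communication for Stochastic Nash Games: Tabulated Best-Response Schemes and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly monotone stochastic Nash games on a connected graph of diameter $\Delta$, in which each player is affected by its rivals through a $d$-dimensional signal such as their aggregate. Lei and Shanbhag reach mean-squared error $\epsilon$ with $\mathcal O(1/\epsilon)$ sampled gradients and $\mathcal O(\ln^2(1/\epsilon))$ communication rounds. We prove the following. (i) A tabulated best-response scheme with $B$-bit messages attains the optimal oracle complexity in
$$(1+o(1))\,\Delta\left[\frac{d\,\ln(1/\epsilon)}{2\ln B}+\frac{\ln\ln(1/\epsilon)}{\ln(1+2/d)}\right]$$
rounds, as $\epsilon\to0$ and $B\to\infty$ at any relative speed. (ii) For aggregative games this is optimal on every connected graph, including both constants. With unrestricted messages, the upper and lower bounds differ by $\mathcal O(1)$ rounds. (iii) With unrestricted messages and $\mathcal O(\epsilon^{-(1+\delta)})$ samples, for any $\delta>0$, a number of rounds independent of $\epsilon$ suffices.

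## I. Introduction

When the players of a noncooperative game have private, uncertain objectives, computing an equilibrium requires both sampling and communication. We consider $N\ge2$ players, where player $i$ chooses $x_i\in\mathbb R^{n_i}$ and, given the rival strategies $x_{-i}$, solves
$$\min_{x_i}\ f_i(x_i,x_{-i})+r_i(x_i),\qquad f_i(x)\triangleq\mathbb E[\psi_i(x;\xi)].\tag{$\mathcal P_i$}$$
Here $f_i$ is smooth and convex in $x_i$, while $r_i$ is convex and may be nonsmooth. Put $n\triangleq\sum_in_i$ and $G(x)\triangleq(\nabla_{x_i}f_i(x))_{i=1}^N$. A Nash equilibrium (NE) $x^*$ solves all $N$ problems at once. A random profile $x$ is an $\epsilon$-NE if $\mathbb E\|x-x^*\|^2\le\epsilon$.

For strongly monotone $G$, Lei and Shanbhag [1, Th. 1–2] compute an $\epsilon$-NE with $\mathcal O(1/\epsilon)$ samples and $\mathcal O(\ln(1/\epsilon))$ proximal steps, each requiring an exchange of strategies. For aggregative games over a graph, they obtain the same bounds with $\mathcal O(\ln^2(1/\epsilon))$ rounds [1, Th. 3–4], and ask how the communication can be reduced [1, Remark 2].

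This paper answers two questions: *(i) Can the optimal oracle complexity be attained in $o(\ln(1/\epsilon))$ rounds? (ii) What is the least number of rounds for a given message length?*

**Prior research.**

(i) *Stochastic games and variational inequalities.* The extended version [2] of [1] retains the $\mathcal O(\ln^2(1/\epsilon))$ bound. Kotsalis, Lan and Li [3] obtain optimal oracle bounds, with linear dependence on the condition number, in the centralized setting.

(ii) *Distributed aggregative games.* Consensus-based schemes were developed in [4]. The stochastic scheme of [5] communicates once per iteration and needs $\mathcal O(1/\epsilon)$ rounds. With exact gradients, the linearly convergent schemes of [6], [7] need $\mathcal O(\ln(1/\epsilon))$ rounds.

(iii) *Batched optimization.* The closest work in method is that of Duchi, Ruan and Yun [8]. They show that $\mathcal O(d\log\log T)$ batches of $T$ nonadaptive queries nearly attain the sequential rates of $d$-dimensional stochastic convex optimization. Sampling on shrinking grids, nested hard instances, and the ratio $d/(d+2)$ are ideas we take from that work. Its model has a single decision maker and no messages. Our players hold different private functions and may sample adaptively between rounds.

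(iv) *Communication lower bounds.* The $\Omega(\ln(1/\epsilon))$ round bounds of [9], [10] use instances whose dimension is infinite or grows as $\epsilon\to0$. From [10] we borrow the placement of the hard data at two nodes a distance $\Delta$ apart. Total bit counts were studied in [11]. Our round-by-round argument builds on lower bounds for pointer jumping [12], [13].

**Novelty and Contributions.**

(i) *Upper bound.* Section III presents a variable sample-size tabulated best-response (VS-TBR) scheme with the round bound in the abstract (Th. 1). The bound is $o(\ln(1/\epsilon))$ whenever $B\to\infty$, and $\mathcal O(\ln\ln(1/\epsilon))$ for suitable $B=\epsilon^{-o(1)}$. Its leading terms involve neither the number of players nor the condition number. The best-response map need not be contractive.

(ii) *Lower bound.* Section IV proves a matching bound for all randomized schemes (Th. 2). It shows that the costs of short messages and of limited samples add.

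(iii) *Variants.* Any polynomial surplus of samples makes the number of rounds constant (Cor. 1). If the $r_i$ may be disclosed, $\mathcal O(\ln\ln(1/\epsilon))$ rounds are attained while keeping the proximal and oracle bounds of [1] (Cor. 2).

These results are asymptotic in $\epsilon$ for fixed problem parameters. As in [1], we count samples, proximal evaluations and rounds. Other local computation, which here includes a grid search, is not counted.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $\Pi_X$ is the projection onto $X$, and $\mathrm{prox}_{\alpha r}(x)\triangleq\arg\min_y\{r(y)+\|y-x\|^2/(2\alpha)\}$. We write $\omega\triangleq1+2/d$. The letter $c$ and the symbol $\mathcal O(\cdot)$ denote constants that may depend on the problem parameters, but not on $\epsilon$ or $B$. The value of $c$ may change between occurrences.

## II. Variable Sample-size Refinement

This section fixes the model and shows how to schedule any procedure that shrinks a ball containing $x^*$.

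### A. Model and assumptions

**Assumption 1.**

(a) Each $r_i$ is proper, lower semicontinuous and convex, with closed domain $\mathcal R_i$. Let $\mathcal R\triangleq\prod_i\mathcal R_i$.

(b) $G$ is $\eta$-strongly monotone and $L$-Lipschitz on $\mathcal R$, and $\|x^*\|\le D$. Let $\kappa\triangleq L/\eta$.

(c) $G_i(x)=F_i(x_i,s_i(x))$, where the signal is $s_i(x)\triangleq\sum_{j\ne i}C_{ij}x_j\in\mathbb R^d$ and the $C_{ij}$ are integer matrices.

**Assumption 2.** Player $i$ knows $r_i$ and a closed convex set $\mathcal S_i\supseteq s_i(\mathcal R)$ with the following properties.

(a) For every $x_i\in\mathcal R_i$, the map $F_i(x_i,\cdot)$ is $L'$-Lipschitz on $\mathcal S_i$.

(b) At any point of $\mathcal R_i\times\mathcal S_i$, the player can obtain a sampled gradient with mean $F_i$ and mean-squared deviation at most $\nu_i^2$, where $\nu_i>0$. The scenarios $\xi$ are i.i.d. and are accessed only through sampled gradients. Let $\nu^2\triangleq\sum_i\nu_i^2$.

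The aggregative games of [1, Sec. III] correspond to $n_i=d$, $C_{ij}=I$ and $\mathcal S_i=\sum_{j\ne i}\mathcal R_j$. The general games of [1, Sec. II] with closed domains correspond to $s_i(x)=x_{-i}$, padded with zeros to dimension $d=\max_i(n-n_i)$.

The players are the nodes of a connected undirected graph of diameter $\Delta$. The graph, the $C_{ij}$, the constants above and $\epsilon$ are common knowledge. In one *round*, each player computes and samples locally, and then sends each neighbor one of at most $2^B$ possible messages. Here $B\in\{2,3,\dots\}\cup\{\infty\}$, and $B=\infty$ means unrestricted messages. After the last round and any further local work, player $i$ outputs $x_i$.

To *flood* data is to forward everything received for $\Delta$ rounds, after which all players hold it. Projections are counted as proximal evaluations.

### B. Two auxiliary results

The first lemma is an inexact form of the classical extragradient estimate (cf. [14]).

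**Lemma 1 (Inexact extragradient).** Let $r$ be proper, closed and convex. Let $H$ be $\eta$-strongly monotone and $L$-Lipschitz on $\operatorname{dom}r$, and let $0\in H(w^*)+\partial r(w^*)$. For $\alpha=1/(2L)$ and $w_0\in\operatorname{dom}r$, set
$$w_j'=\mathrm{prox}_{\alpha r}(w_j-\alpha g_j),\qquad w_{j+1}=\mathrm{prox}_{\alpha r}(w_j-\alpha g_j'),\tag{1}$$
where $\|g_j-H(w_j)\|\le\mu$ and $\|g'_j-H(w'_j)\|\le\mu$. Then
$$\|w_j-w^*\|\le e^{-3j/(16\kappa)}\|w_0-w^*\|+\frac{4\mu}{\eta},\qquad \|w'_j-w^*\|\le\frac32\|w_j-w^*\|+\frac{\mu}{2L}.$$

**Proof.** Consider an exact step $w\mapsto w'\mapsto w^+$. Add the optimality condition for $w^+$, tested at $w^*$, to that for $w'$, tested at $w^+$. Using strong monotonicity and the condition defining $w^*$, we get
$$\begin{aligned}\|w^+-w^*\|^2&\le\|w-w^*\|^2-\|w-w'\|^2-\|w^+-w'\|^2\\&\qquad+2\alpha L\|w-w'\|\|w^+-w'\|-2\alpha\eta\|w'-w^*\|^2\\&\le\|w-w^*\|^2-\tfrac34\|w-w'\|^2-\tfrac1\kappa\|w'-w^*\|^2\\&\le\big(1-\tfrac3{8\kappa}\big)\|w-w^*\|^2.\end{aligned}$$
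An exact step therefore multiplies the distance by at most $1-3/(16\kappa)$. By nonexpansiveness, the errors move $w^+$ by at most $\alpha\mu(1+\alpha L)=3\mu/(4L)$. Summing a geometric series proves the first bound. The second follows from $w^*=\mathrm{prox}_{\alpha r}(w^*-\alpha H(w^*))$. $\Box$

The second lemma is the median-of-means device of [15].

**Lemma 2 (Robust averaging).** Let $\mu>0$ and $0<p\le1/2$. The mean of a random vector with mean-squared deviation at most $\nu^2$ can be estimated within $\mu$, with probability at least $1-p$, from $\lceil36\nu^2/\mu^2\rceil\lceil8\ln(1/p)\rceil$ independent samples.

**Proof.** Form $\lceil8\ln(1/p)\rceil$ averages of $\lceil36\nu^2/\mu^2\rceil$ samples each. By Chebyshev's inequality, each is within $\mu/3$ of the mean with probability at least $3/4$. By Hoeffding's inequality, more than half are this accurate with probability at least $1-p$.

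Return an average that is within $2\mu/3$ of more than half of the averages, or any average if none qualifies. On the above event one qualifies, and every qualifying average is within $2\mu/3$ of an accurate one. $\Box$

### C. Rate analysis

A *refinement of dimension $d$* takes a center $z\in\mathbb R^n$, a radius $\rho\in(0,D]$, a factor $m\ge2$ and a probability $p\in(0,1/2]$. Using fresh samples, it returns a point $z^+$ such that:

- **(R1)** $\|z^+-z\|\le3\rho$ always.
- **(R2)** If $\|z-x^*\|\le\rho$, then $\|z^+-x^*\|\le\rho/m$ with probability at least $1-p$.
- **(R3)** Each player uses at most $c\,m^{d+2}\rho^{-2}\ln^2(m/p)$ samples, with $c$ independent of the inputs.

Fix a working accuracy $\bar\epsilon$ and a cap $\bar m\in[2,\infty]$. Start from $z_0=0$ and $\rho_0=D$, and put
$$u_k=\ln\frac{\rho_k^2}{\bar\epsilon},\qquad m_k=\min\Big\{\bar m,\Big(\frac{e^{u_k}}{u_k^{4}}\Big)^{\frac1{d+2}}\Big\},\qquad p_k=e^{-2u_k},\qquad\rho_{k+1}=\frac{\rho_k}{m_k}.\tag{2}$$
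Stage $k$ obtains $z_{k+1}$ by refining $(z_k,\rho_k,m_k,p_k)$. We stop at the first index $K$ with $u_K\le\bar u\triangleq10(d+2)$. We take $\bar\epsilon$ small enough that $u_0>\bar u$.

**Proposition 1 (Rate of repeated refinement).** The following hold, with constants independent of $\bar\epsilon$ and $\bar m$.

(i) $K\le\dfrac{u_0}{2\ln\bar m}+\dfrac{\ln u_0}{\ln\omega}+c$, and $\sum_{k<K}\ln m_k\le u_0/2$.

(ii) Each player uses at most $c/\bar\epsilon$ samples.

(iii) $\mathbb E\|z_k-x^*\|^2\le\rho_k^2+\bar\epsilon$ for all $k\le K$. In particular, $\mathbb E\|z_K-x^*\|^2\le(e^{\bar u}+1)\bar\epsilon$.

**Proof.** For $k<K$ we have $u_k>\bar u\ge30$, so $8\ln u_k\le u_k$ and $m_k\ge2$. Hence $u_k-u_{k+1}=2\ln m_k>1$. Also $u_{k+1}\ge u_k/\omega$, so $u_K\ge1$.

(i) Telescoping gives the bound on $\sum_k\ln m_k$. Thus at most $u_0/(2\ln\bar m)$ stages have $m_k=\bar m$. At every other stage,
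$$u_{k+1}=\frac{u_k}{\omega}\Big(1+\frac{8\ln u_k}{d\,u_k}\Big)\le\frac{d+1}{d+2}\,u_k.\tag{3}$$
Along these stages $u_k$ decreases geometrically, so the sum of $(\ln u_k)/u_k$ over them is at most $c$. By (3), each of them lowers $\ln u_k$ by at least $\ln\omega-8\ln u_k/(du_k)$. The total decrease is at most $\ln u_0$, so there are at most $\ln u_0/\ln\omega+c$ such stages.

(ii) By (2), $m_k^{d+2}\rho_k^{-2}\le u_k^{-4}/\bar\epsilon$ and $\ln(m_k/p_k)\le3u_k$. The total is at most $(c/\bar\epsilon)\sum_{k<K}u_k^{-2}\le c/\bar\epsilon$.

(iii) Say that stage $j$ fails if $\|z_{j+1}-x^*\|>\rho_{j+1}$. By (R2), stage $j$ is the first to fail with probability at most $p_j$. In that case (R1) keeps all later centers within $\rho_j+3\sum_{l\ge j}\rho_l\le7\rho_j$ of $x^*$. Therefore
$$\mathbb E\|z_k-x^*\|^2\le\rho_k^2+49\,\bar\epsilon\sum_{j<K}e^{-u_j}\le\rho_k^2+\bar\epsilon.\qquad\Box$$

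## III. Distributed Tabulated Best Response

We now construct a refinement that needs one flood and whose dimension is that of the signal, regardless of $n$.

### A. Algorithm design

Each player approximates its best response to every signal on a grid and publishes the rounded results. All players then select the same approximate fixed point of the published tables. The constant $\Lambda$ is fixed in Proposition 2.

**Algorithm 1: Tabulated refinement of $(z,\rho,m,p)$.**

*Initialize:* Put $h=\rho/(\Lambda m)$, $J=\lceil\frac{16}3\kappa\ln(\Lambda m)\rceil$, $w_i^0=\Pi_{\mathcal R_i}(z_i)$, and
$$X=\{x\in z+h\mathbb Z^n:\|x-z\|\le2\rho\}.$$

1. **Response.** For each $s\in s_i(X)$, player $i$ runs $J$ steps of (1) from $w_i^0$, with $r=r_i$ and with estimates of $F_i(\cdot,\Pi_{\mathcal S_i}(s))$. Each estimate uses Lemma 2 with fresh samples, accuracy $h$ and failure probability $p/M$, where $M=2J\sum_l|s_l(X)|$. Call the result $w_i(s)\in\mathcal R_i$.
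2. **Tabulation.** If $\|w_i(s)-z_i\|\le2\rho$, let $t_i(s)$ be a nearest point of $z_i+h\mathbb Z^{n_i}$ to $w_i(s)$. Otherwise leave $t_i(s)$ blank. Flood the tables $t_i$.
3. **Center update.** Let $z^+$ be the lexicographically first minimizer over $X$ of $\operatorname{res}(x)\triangleq\max_i\|x_i-t_i(s_i(x))\|$. A blank entry gives the value $+\infty$.

The full scheme ends with a fixed number of gradient-response steps, which reduce the constant in the oracle complexity. Let $\mathcal R_i^D\triangleq\{x_i\in\mathcal R_i:\|x_i\|\le D\}$. The parameters $A,\bar m,t_0,t_1,S$ are fixed in the proof of Theorem 1.

**Algorithm 2: VS-TBR.**

1. **Localization.** Run (2) with Algorithm 1 and $\bar\epsilon=A\epsilon$. Put $x_{i,t_0}=\Pi_{\mathcal R_i^D}(z_{i,K})$.
2. **Gradient response.** For $t=t_0+1,\dots,t_0+t_1$, flood the rounding $\tilde x$ of $x_{t-1}$ to $\epsilon\mathbb Z^n$. Let $g_{i,t}$ be the average of $S$ fresh sampled gradients at $(x_{i,t-1},\Pi_{\mathcal S_i}(s_i(\tilde x)))$. With $\alpha_t=1/(\eta t)$, set
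$$x_{i,t}=\Pi_{\mathcal R_i^D}\big[\mathrm{prox}_{\alpha_tr_i}(x_{i,t-1}-\alpha_tg_{i,t})\big].$$
3. **Output.** Player $i$ returns $x_{i,t_0+t_1}$.

### B. Convergence analysis

For $y\in\mathcal R$, the map $F_i(\cdot,s_i(y))=G_i(\cdot,y_{-i})$ is $\eta$-strongly monotone and $L$-Lipschitz on $\mathcal R_i$. Hence player $i$ has a unique best response $b_i(y)$, and $b(x^*)=x^*$.

**Lemma 3 (Best-response error bound).** For every $y\in\mathcal R$,
$$\|y-x^*\|\le(1+\kappa\sqrt N)\|y-b(y)\|.$$

**Proof.** Write $b=b(y)$. Since $-G_i(b_i,y_{-i})\in\partial r_i(b_i)$, the vector $q_i\triangleq G_i(b)-G_i(b_i,y_{-i})$ lies in $G_i(b)+\partial r_i(b_i)$. It satisfies $\|q_i\|\le L\|b-y\|$. Strong monotonicity gives $\eta\|b-x^*\|\le\|q\|\le\sqrt NL\|b-y\|$. The triangle inequality completes the proof. $\Box$

**Proposition 2.** Let Assumptions 1 and 2 hold. For a sufficiently large constant $\Lambda$, Algorithm 1 is a refinement of dimension $d$. For some constant $c_0$, the tables together occupy at most $c_0m^d\ln m$ bits, and each player makes at most $c_0m^d\ln m$ proximal evaluations.

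**Proof.** Since the $C_{ij}$ are integer matrices, $s_i(X)\subseteq s_i(z)+h\mathbb Z^d$. This set has diameter at most $c\rho$, so $|s_i(X)|\le c(\Lambda m)^d$. Each table entry needs $\mathcal O(\ln m)$ bits and $2J=\mathcal O(\ln m)$ estimates and proximal steps. By Lemma 2 and $h\le D$, each estimate costs $\mathcal O(m^2\rho^{-2}\ln(m/p))$ samples. This proves (R3) and the two counts. Property (R1) holds because $z^+\in X$.

For (R2), suppose that $\|z-x^*\|\le\rho$ and that all $M$ estimates are accurate within $h$. The latter event has probability at least $1-p$. In the rest of the proof, $c$ does not depend on $\Lambda$.

Take any $y\in\mathcal R$ and $s\in s_i(X)$. Since $s_i(y)\in\mathcal S_i$, we have $\|\Pi_{\mathcal S_i}(s)-s_i(y)\|\le\|s-s_i(y)\|$. The run producing $w_i(s)$ is thus an instance of (1) with $H=F_i(\cdot,s_i(y))$ and $\mu=h+L'\|s-s_i(y)\|$. By Lemma 1,
$$\|w_i(s)-b_i(y)\|\le\frac h\rho\|w_i^0-b_i(y)\|+\frac4\eta\big(h+L'\|s-s_i(y)\|\big).\tag{4}$$

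We first exhibit a grid point with small residual. Let $x^\circ$ be a nearest point of $z+h\mathbb Z^n$ to $x^*$. It lies in $X$ if $\Lambda\ge\sqrt n$. Apply (4) with $y=x^*$ and $s=s_i(x^\circ)$. Since $\|w_i^0-x_i^*\|\le\rho$, we get $\|w_i(s_i(x^\circ))-x_i^*\|\le ch$. For $\Lambda\ge c$ these entries are not blank, and so
$$\operatorname{res}(z^+)\le\operatorname{res}(x^\circ)\le ch.$$

Now define $y_i\triangleq w_i(s_i(z^+))$. Then $y\in\mathcal R$ and $\|y-z^+\|\le ch$. The entries $t_i(s_i(z^+))$ are not blank, so $\|w_i^0-y_i\|\le\|w_i^0-z_i\|+2\rho\le3\rho$. Applying (4) with this $y$ and $s=s_i(z^+)$ gives
$$\|y_i-b_i(y)\|\le\frac h\rho\big(3\rho+\|y_i-b_i(y)\|\big)+ch.$$
As $h/\rho\le1/2$, it follows that $\|y-b(y)\|\le ch$. Lemma 3 yields $\|z^+-x^*\|\le ch$, which is at most $\rho/m$ for $\Lambda\ge c$. $\Box$

### C. Communication and oracle complexity

Define
$$P\triangleq\frac{d\,\ln(1/\epsilon)}{2\ln B},\qquad Q\triangleq\frac{\ln\ln(1/\epsilon)}{\ln(1+2/d)},$$
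with $P=0$ when $B=\infty$.

**Theorem 1 (Complexity of VS-TBR).** Let Assumptions 1 and 2 hold, and fix $C>\nu^2/\eta^2$. For all sufficiently small $\epsilon$ and every $B$, Algorithm 2 with suitable parameters returns an $\epsilon$-NE. Each player uses at most $C/\epsilon$ sampled gradients and $\mathcal O(B\ln(1/\epsilon))$ proximal evaluations. The number of rounds is at most
$$\Delta\big[(1+\theta_B)P+Q\big]+\mathcal O(1),\tag{5}$$
where $\theta_B$ is independent of $\epsilon$ and tends to $0$ as $B\to\infty$.

**Proof.** *Samples and accuracy.* Write $V=\nu^2/\eta^2$ and $C=(1+\gamma)V$. By Proposition 1(ii), we can choose a constant $A$ so that localization uses at most $\gamma V/(3\epsilon)$ samples. Put $E_t=\mathbb E\|x_t-x^*\|^2$. Since $x_i^*\in\mathcal R_i^D$, Proposition 1(iii) gives $E_{t_0}\le A'\epsilon$, where $A'=(e^{\bar u}+1)A$.

Choose constants $t_0\ge2$ and then $t_1$ so large that
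$$\prod_{t>t_0}\Big(1+\frac{\kappa^2}{t(t-2)}\Big)\le1+\frac\gamma4,\qquad \varrho\triangleq\Big(1+\frac\gamma4\Big)\Big(\frac{A't_0^2}{t_1^2}+\frac1{1+\gamma/2}\Big)<1.$$
Set $S=\lceil(1+\gamma/2)V/(t_1\epsilon)\rceil$. The total number of samples is at most $(1+5\gamma/6)V/\epsilon+t_1$, which is at most $C/\epsilon$ for small $\epsilon$.

Given the past, $g_t$ has variance at most $\nu^2/S$, and its mean is within $c\epsilon$ of $G(x_{t-1})$. Since $x^*$ is a fixed point of the exact update, nonexpansiveness gives
$$E_t\le\Big(1-\frac2t+\frac{\kappa^2}{t^2}\Big)E_{t-1}+\frac V{St^2}+c\big(\epsilon\sqrt{E_{t-1}}+\epsilon^2\big).$$
The number of steps is fixed, so $E_t=\mathcal O(\epsilon)$ throughout and the last term is $\mathcal O(\epsilon^{3/2})$. Multiplying by $t(t-1)$, we obtain
$$t(t-1)E_t\le\Big(1+\frac{\kappa^2}{t(t-2)}\Big)(t-1)(t-2)E_{t-1}+\frac VS+\mathcal O(\epsilon^{3/2}).$$
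Iterating gives $E_{t_0+t_1}\le\varrho\epsilon+\mathcal O(\epsilon^{3/2})$, which is at most $\epsilon$ for small $\epsilon$.

*Rounds.* Take $\bar m=\infty$ if $B=\infty$. For finite $B\ge c_02^d\ln2$, define $\bar m\ge2$ by $c_0\bar m^d\ln\bar m=B$. Then $d\ln\bar m/\ln B\to1$ as $B\to\infty$. By Proposition 2, all tables of a stage fit in one message, so localization takes $\Delta K$ rounds.

The second phase floods $\mathcal O(\ln(1/\epsilon))$ bits a fixed number of times. It therefore takes $\mathcal O(1+\ln(1/\epsilon)/B)$ rounds. Since $u_0=\ln(1/\epsilon)+\mathcal O(1)$, Proposition 1(i) gives (5).

For the finitely many remaining values of $B$, take $\bar m=2$ and spread each table message over $\mathcal O(1)$ rounds. The total is $\mathcal O(\ln(1/\epsilon))$, which is covered by $\theta_B$.

*Proximal evaluations.* Their number is at most
$$c_0\bar m^d\sum_{k<K}\ln m_k+\mathcal O(1)=\mathcal O(B\ln(1/\epsilon)).\qquad\Box$$

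**Remark 1.** (i) The threshold $\nu^2/\eta^2$ cannot be lowered, since the case $G(x)=\eta(x-x^*)$ contains the estimation of a Gaussian mean.

(ii) One strategy vector at precision $\epsilon$ occupies $\Theta(\ln(1/\epsilon))$ bits. Messages of this length already give $\mathcal O(\ln(1/\epsilon)/\ln\ln(1/\epsilon))$ rounds.

(iii) If $\ln B\sim\ln(1/\epsilon)/\sqrt{\ln\ln(1/\epsilon)}$, then (5) equals $(1+o(1))\Delta Q$. The message length and the number of proximal evaluations are then both $\epsilon^{-o(1)}$.

Theorem 4 of [1] allows $\mathcal O(\epsilon^{-(1+\delta)})$ samples with $\delta\ge0$. Any positive $\delta$ removes the dependence of the round count on $\epsilon$.

**Corollary 1.** Let $B=\infty$ and $\delta>0$, and put $k=\lfloor\ln(1+1/\delta)/\ln\omega\rfloor+1$. For small $\epsilon$, an $\epsilon$-NE can be computed with $\mathcal O(\epsilon^{-(1+\delta)})$ samples in $\Delta k$ rounds.

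**Proof.** Run $k$ stages of (2) with $\bar m=\infty$ and $\bar\epsilon=\epsilon^{1+\delta}$. By (3), $u_k=\omega^{-k}u_0+\mathcal O(\ln u_0)$, so $k\le K$ for small $\epsilon$. Since $(1+\delta)(1-\omega^{-k})>1$, we have $\rho_k^2=\bar\epsilon e^{u_k}=o(\epsilon)$. Now apply Proposition 1(ii)–(iii). $\Box$

VS-TBR saves rounds at the cost of additional proximal evaluations. When the nonsmooth terms are not confidential, gradients can be tabulated instead, in the spirit of [8].

**Corollary 2.** Let $B=\infty$ and $C>\nu^2/\eta^2$, and suppose that all $r_i$ and $\mathcal R_i$ are known to all players. For small $\epsilon$, an $\epsilon$-NE can be computed with $C/\epsilon$ samples, $\mathcal O(\kappa\ln(1/\epsilon))$ proximal evaluations and $\mathcal O(\ln\ln(1/\epsilon))$ rounds.

**Proof.** We construct a refinement of dimension $n$. Put $\mu=\eta\rho/(8m)$. Cover the ball of radius $3\rho$ about $z$ by $\mathcal O(m^n)$ cubes of diameter $\mu/(2L)$. Fix a point of the known set $\mathcal R$ in each cube that meets it. By Lemma 2, player $i$ estimates $G_i$ at these points within $\mu/(2\sqrt N)$, with overall failure probability at most $p$. This satisfies (R3). After one flood, barring failure, everyone holds the same $\mu$-accurate approximation of $G$ on the feasible part of the ball.

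Using this approximation, everyone runs $\lceil\frac{16}3\kappa\ln(2m)\rceil$ steps of (1) from $\Pi_{\mathcal R}(z)$, with $r=\sum_ir_i$. The output is the last iterate, or $z$ if any point of the run leaves the ball. Thus (R1) holds.

Suppose $\|z-x^*\|\le\rho$ and the estimates are accurate. Induction with Lemma 1 gives $\|w_j-x^*\|\le5\rho/4$ and $\|w_j'-x^*\|\le2\rho$. Hence the run stays in the ball and ends within $\rho/m$ of $x^*$, which is (R2).

Use this refinement in Algorithm 2, with $n$ in place of $d$ and $\bar m=\infty$. Stage $k$ costs $\mathcal O(\kappa\ln m_k)$ proximal evaluations. Proposition 1 and the proof of Theorem 1 give the claim. $\Box$

## IV. Lower Bounds for Aggregative Games

We first analyze a two-party problem with limited samples and limited messages. We then embed it in an aggregative game.

### A. Noisy pointer jumping

Fix $\tau\in(0,1/8]$, $\sigma>0$ and a depth $K\ge1$. Fix integers $m_0,\dots,m_K\ge2$ with $m_K=2$, and positive lengths satisfying $\ell_{k+1}=\tau\ell_k/m_k$ for $0\le k\le K$. These parameters are unrelated to those in (2).

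Consider a tree with levels $0,\dots,K$. The children of a node at level $k<K$ are indexed by $\{0,\dots,2m_k-2\}^d$. Each node $v$ at level $k$ carries two labels $a_v^1,a_v^2\in\{0,\dots,m_k-1\}^d$. All labels are independent and uniform. Put
$$g_v^i\triangleq2\ell_{k+1}a_v^i,\qquad\text{so that}\quad\|g_v^i\|_\infty\le2\tau\ell_k.$$
The labels define a path: $v_0$ is the root, and $v_{k+1}$ is the child of $v_k$ with index $a^1_{v_k}+a^2_{v_k}$.

Party $i\in\{1,2\}$ can *read* a node $v$ at level $k$. It then receives $g_v^i$ plus independent Gaussian noise with covariance $\sigma_k^2I$, where $\sigma_k^2\triangleq2^{k-K}\sigma^2$. Each party may make $T$ adaptive readings per level. The parties share randomness $U$ and perform $K$ simultaneous exchanges of messages of at most $\beta$ bits, where $\beta=\infty$ is allowed. Their goal is to guess $a^1_{v_K}$ from $U$ and the messages.

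Let the history $H_k$ consist of $U$, the first $k$ exchanges, and the labels $a^1_{v_j},a^2_{v_j}$ for $j<k$. It determines $v_k$. Let $Z_v^i$ be the collection of party $i$'s labels in the subtree rooted at $v$. Write $\operatorname{def}(Z\mid H)$ for the Kullback–Leibler divergence of the conditional law of $Z$ given $H$ from the uniform law. This is a function of $H$.

Given thresholds $\delta_k\in(0,1]$, define
$$\mathcal E_k\triangleq\big\{\operatorname{def}(Z^i_{v_j}\mid H_j)\le\delta_j\ \text{ for all } j\le k,\ i=1,2\big\},\qquad\pi_k\triangleq\mathbb P(\mathcal E_k).$$
Note that $\pi_0=1$.

**Lemma 4 (One exchange).** Let $I_k\triangleq d\,2^{K-k}T\ell_{k+1}^2/\sigma^2$. For $k<K$,
$$\pi_{k+1}\ge\big(1-\sqrt{2\delta_k}\big)\pi_k-\frac{2\min\{(1+\beta)\pi_k,\ I_k\}}{\delta_{k+1}m_k^d},\tag{6}$$
where the minimum is read as $I_k$ if $\beta=\infty$.

**Proof.** Let $W^i$ consist of all labels and noise variables of party $i$. Let $Y^i$ consist of its message in exchange $k+1$ and the label $a^i_{v_k}$. Then $Y^i$ is a function of $(W^i,H_k)$, and $H_{k+1}=(H_k,Y^1,Y^2)$. By induction on $k$, the variables $W^1$ and $W^2$ are independent given $H_k$. Consequently, the law of $W^1$ given $H_{k+1}$ equals its law given $(H_k,Y^1)$.

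Let $Z_+$ be party 1's labels strictly below $v_k$, and put $\Gamma=\operatorname{def}(Z_+\mid H_k,Y^1)$. We bound $\Gamma$ in two ways.

*Message bound.* Conditioning on a $\beta$-bit message raises the expected divergence of $Z^1_{v_k}=(a^1_{v_k},Z_+)$ by at most $\beta\ln2$. By the chain rule, that divergence dominates the expected divergence of $Z_+$ after further conditioning on $a^1_{v_k}$. Hence, on $\mathcal E_k$,
$$\mathbb E[\Gamma\mid H_k]\le\delta_k+\beta\ln2\le1+\beta.$$

*Sample bound.* Let $Z_{\le k}$ and $Z_{>k}$ be the labels of both parties at the indicated levels, and let $O$ be the list of all readings. The pair $(H_k,Y^1)$ is a function of $(U,Z_{\le k},O)$. Also, $Z_+$ is a part of $Z_{>k}$ selected by $H_k$. By data processing,
$$\mathbb E\Gamma\le I(Z_{>k};H_k,Y^1)\le I(Z_{>k};O\mid U,Z_{\le k}).$$
The last quantity is at most the expected divergence of the law of $O$, given $U$ and all labels, from its law when $Z_{>k}$ is replaced by zeros. By the chain rule, readings at levels $j\le k$ contribute nothing to this divergence. A reading at level $j>k$ contributes at most $d(2\tau\ell_j)^2/(2\sigma_j^2)$. Thus
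$$\mathbb E\Gamma\le\frac{4d\tau^2T}{\sigma^2}\sum_{j=k+1}^K2^{K-j}\ell_j^2\le I_k.$$

Call a child $v$ of $v_k$ *bad* if $\operatorname{def}(Z_v^1\mid H_k,Y^1)>\delta_{k+1}$. Divergence from a product law is superadditive, so at most $\Gamma/\delta_{k+1}$ children are bad.

Given $H_k$, the label $a^2_{v_k}$ is independent of $Y^1$. On $\mathcal E_k$, Pinsker's inequality shows that it is within $\sqrt{\delta_k/2}$ of uniform in total variation. For fixed $Y^1$, its $m_k^d$ values select distinct children. Therefore
$$\mathbb P(\mathcal E_k,\ v_{k+1}\text{ is bad})\le\sqrt{\delta_k/2}\;\pi_k+\frac{\mathbb E[\Gamma\mathbf 1_{\mathcal E_k}]}{\delta_{k+1}m_k^d}.$$
If $v_{k+1}$ is not bad, the first paragraph gives $\operatorname{def}(Z^1_{v_{k+1}}\mid H_{k+1})\le\delta_{k+1}$. The same argument applies to party 2. Adding the two failure probabilities proves (6). $\Box$

We use the message bound on the upper levels of the tree and the sample bound on the lower levels.

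**Proposition 3.** Let $K=K_1+K_2$ with integers $K_1,K_2\ge0$, and suppose that
$$m_k^d\ge2^{10}(1+\beta)\quad(0\le k<K_1),\qquad m_{K-j}^d\ge2^{K_1+3j+8}I_{K-j}\quad(1\le j\le K_2).\tag{7}$$
Then every protocol guesses $a^1_{v_K}$ incorrectly with probability at least $2^{-K_1-3}$.

**Proof.** Take $\delta_k=2^{-7}$ for $k\le K_1$, and $\delta_k=2^{-7}4^{k-K}$ for $K_1<k\le K$. For $k<K_1$, (6) gives $\pi_{k+1}\ge(1-\frac18-\frac14)\pi_k\ge\pi_k/2$. Hence $\pi_{K_1}\ge2^{-K_1}$.

For $k=K-j$ with $1\le j\le K_2$, the last term of (6) is at most $2^{-K_1-j-2}$. Moreover, $\sum_{k=K_1}^{K-1}\sqrt{2\delta_k}\le1/4$, and $\pi_k$ is nonincreasing. Thus
$$\pi_K\ge\tfrac34\pi_{K_1}-2^{-K_1-2}\ge2^{-K_1-1}.$$
The guess is a function of $H_K$. On $\mathcal E_K$, the conditional law of $a^1_{v_K}$ is within $1/16$ of uniform on $\{0,1\}^d$. The guess is then wrong with conditional probability at least $1/4$. $\Box$

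### B. Embedding in a game

Assign to each node $v$ at level $k$ an open cube in $\mathbb R^d$ with center $y_v$ and half-width $\ell_k$. Its *core* is the concentric closed cube of half-width $\ell_k/2$. The root has center $0$, and the child of $v$ with index $j$ has center $y_v+2\ell_{k+1}j$. Sibling cubes are disjoint. They lie in their parent's core because $4m_k\ell_{k+1}=4\tau\ell_k\le\ell_k/2$.

Fix a smooth function $\chi$ that is supported in $(-1,1)^d$ and equals $1$ near $[-\frac12,\frac12]^d$. For $v$ at level $k=k(v)$, put
$$\varphi_v(y;g)\triangleq g^T(y-y_v)\,\chi\big((y-y_v)/\ell_k\big).$$
Its gradient equals $g$ on the core of $v$ and vanishes outside the cube. For a constant $c_\chi$ depending only on $\chi$,
$$\|\nabla\varphi_v\|\le c_\chi\|g\|_\infty,\qquad\|\nabla^2\varphi_v\|\le c_\chi\|g\|_\infty/\ell_k.$$

Number the players so that players 1 and 2 are at distance $\Delta$. Let $\bar x=\sum_jx_j$ and $\lambda=(L+\eta)/2$. Let every $r_i$ be the indicator of $[-D/\sqrt n,D/\sqrt n]^d$. A scenario $\xi=(\xi_v^i)$ consists of independent standard Gaussian vectors in $\mathbb R^d$. Define
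$$\psi_i(x;\xi)=\frac\lambda2\|x_i\|^2-\lambda\sum_v\varphi_v\big(\bar x;\,g_v^i+\sigma_{k(v)}\xi_v^i\big)\qquad(i=1,2),\tag{8}$$
and $\psi_i(x;\xi)=\frac\lambda2\|x_i\|^2$ for $i\ge3$.

**Lemma 5 (Hard games).** Let $L>\eta$ and $L'>0$. There are constants $\tau$ and $\sigma$, independent of the tree, such that the following hold whenever $\ell_0\le D/\sqrt n$.

(i) For every choice of labels, (8) is an aggregative game satisfying Assumptions 1 and 2 with $\mathcal S_i=\mathbb R^d$.

(ii) Any point at distance less than $\ell_{K+1}/2$ from $x_1^*$ determines $a^1_{v_K}$.

(iii) For $i=1,2$, a sampled gradient of player $i$ can be simulated with at most one reading per level, even if scenarios are reused.

**Proof.** (i) Let $A^i(y)=\sum_v\nabla\varphi_v(y;g_v^i)$ for $i=1,2$, and $A^i=0$ for $i\ge3$. Then $G_i(x)=\lambda(x_i-A^i(\bar x))$. The Hessian of $\varphi_v$ vanishes on the core of $v$, which contains the cubes of all descendants. At each point, therefore, at most one Hessian is nonzero, and $A^i$ is $2c_\chi\tau$-Lipschitz.

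It follows that $x\mapsto G(x)-\lambda x$ is $2\lambda c_\chi\tau\sqrt{2N}$-Lipschitz. Choose $\tau\le1/8$ so that this constant is at most $\min\{(L-\eta)/2,L'\}$. This gives the required monotonicity and Lipschitz bounds, and hence convexity of $f_i$ in $x_i$. The choice of $\mathcal R$ gives $\|x^*\|\le D$.

Each point lies in at most one cube per level. The gradient variance is thus at most $\lambda^2c_\chi^2d\sum_k\sigma_k^2\le2\lambda^2c_\chi^2d\sigma^2$. Choose $\sigma$ so that this is at most $\min_i\nu_i^2$.

(ii) Put $x_i=\sum_{k=0}^Kg^i_{v_k}$ for $i=1,2$, and $x_i=0$ otherwise. This profile is feasible, since $\|x_i\|_\infty\le4\tau\ell_0$. Its aggregate is $y_{v_K}+g^1_{v_K}+g^2_{v_K}$, which lies in the core of every $v_k$ and in the cube of no other node. Hence $A^i(\bar x)=x_i$ for all $i$. So $G(x)=0$ and $x=x^*$.

In particular, $x_1^*=\sum_k2\ell_{k+1}a^1_{v_k}$. If two label strings first differ at level $k$, the corresponding sums are at distance at least
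$$2\ell_{k+1}-\sum_{j=k+1}^K2\tau\ell_j\ge\ell_{k+1}\ge\ell_{K+1}.$$
Nearest-point decoding therefore recovers the whole string.

(iii) A sampled gradient depends on $g_v^i+\sigma_{k(v)}\xi_v^i$ for at most one node per level. A new pair of scenario and node requires one reading. A repeated pair is answered from memory. $\Box$

### C. Communication complexity

Fix the graph, the constants $d,\eta,L,L',D,\nu_i$ with $L>\eta$ and $L',D>0$, and $C>\nu^2/\eta^2$. Consider schemes that use at most $C/\epsilon$ sampled gradients per player and return an $\epsilon$-NE for every aggregative game satisfying Assumptions 1 and 2. They may be randomized, may reuse scenarios, and may make any number of proximal evaluations. Let $\mathsf{Com}(\epsilon,B)$ be the least number of rounds of such a scheme.

**Theorem 2 (Optimal communication complexity).** On every connected graph with $N\ge2$ nodes, the following hold as $\epsilon\to0$.

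(i) If $B\to\infty$ at any speed, then
$$\mathsf{Com}(\epsilon,B)=(1+o(1))\,\Delta\left[\frac{d\,\ln(1/\epsilon)}{2\ln B}+\frac{\ln\ln(1/\epsilon)}{\ln(1+2/d)}\right].$$

(ii) $\mathsf{Com}(\epsilon,\infty)=\Delta\,\dfrac{\ln\ln(1/\epsilon)}{\ln(1+2/d)}+\mathcal O(1)$.

(iii) For fixed finite $B$, $\mathsf{Com}(\epsilon,B)=\Theta(\ln(1/\epsilon))$.

**Proof.** Theorem 1 gives the upper bounds. For the lower bounds, put $T=C/\epsilon$ and $\beta=N\Delta B+d$.

*Step 1: Simulation.* Suppose that a scheme uses at most $\Delta(K-1)$ rounds on the games (8). Divide the rounds into $K-1$ blocks of length $\Delta$, and include all internal randomness in $U$. Party $i$ simulates player $i$. Both parties simulate the remaining players, who have no private data.

A message that player 2 sends during a block cannot affect player 1 before the end of that block, and conversely. Each party can thus compute its player's queries and outgoing messages for the whole block by itself. One exchange of these messages, at most $N\Delta B$ bits each way, lets both parties reconstruct the block.

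After the last block, party 1 decodes its player's output $\hat x_1$ as in Lemma 5(ii). It announces its $d$-bit guess in exchange $K$. If (7) holds and $\ell_0\le D/\sqrt n$, Proposition 3 and Lemma 5 give
$$\mathbb E\|\hat x_1-x_1^*\|^2\ge2^{-K_1-5}\ell_{K+1}^2,\tag{9}$$
where the expectation includes the labels.

*Step 2: Choice of the tree.* Let $K=K_1+K_2\ge1$, with $K_1=0$ if $B=\infty$. Set $\ell_{K+1}^2=2^{K_1+6}\epsilon$. The right side of (9) is then $2\epsilon$, so the scheme fails for some choice of labels.

Take $m_K=2$ and $\ell_K=2\ell_{K+1}/\tau$. For $k=K-1,\dots,0$, let $m_k\ge2$ be the least integer satisfying (7), and put $\ell_k=m_k\ell_{k+1}/\tau$. This is well defined because $I_k$ involves only $\ell_{k+1}$. It remains to ensure that $\ell_0\le D/\sqrt n$.

Put $q_j=\ln(\ell_{K-j}^2/\epsilon)>0$. Then $q_0\le c(1+K_1)$ and $I_{K-j}=d\,2^jCe^{q_{j-1}}/\sigma^2$. For $1\le j\le K_2$, this gives
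$$q_j=q_{j-1}+2\ln(m_{K-j}/\tau)\le\omega q_{j-1}+c(K_1+j).$$
Since $\sum_jj\omega^{-j}<\infty$, we obtain $q_{K_2}\le c(1+K_1)\omega^{K_2}$. Each of the remaining $K_1$ levels adds at most $(2/d)\ln B+c$. Hence there is a constant $c_*$ such that $\ell_0\le D/\sqrt n$ whenever
$$c_*(1+K_1)\,\omega^{K_2}+\frac2dK_1\ln B\le\ln(1/\epsilon).\tag{10}$$
The second term is absent when $K_1=0$. We have shown that (10) implies
$$\mathsf{Com}(\epsilon,B)>\Delta(K_1+K_2-1).$$

*Step 3: Choice of the depths.* Fix $\zeta\in(0,1/2)$ and take
$$K_1=\lfloor(1-\zeta)P\rfloor,\qquad K_2=\Big\lfloor\log_\omega\frac{\zeta\ln(1/\epsilon)}{c_*(1+P)}\Big\rfloor.$$
We have $K_2\ge1$ once $B$ and $1/\epsilon$ exceed thresholds depending only on $\zeta$ and the problem parameters. The two terms in (10) are at most $\zeta\ln(1/\epsilon)$ and $(1-\zeta)\ln(1/\epsilon)$, so (10) holds. Since $\log_\omega(1+P)-\zeta P$ is bounded above for $P\ge0$,
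$$\mathsf{Com}(\epsilon,B)\ge\Delta\big[(1-2\zeta)P+Q\big]-c_\zeta,$$
where $c_\zeta$ is independent of $\epsilon$ and $B$.

As $Q\to\infty$ and $\zeta$ is arbitrary, this proves (i). Taking $B=\infty$ and $\zeta=1/4$ proves (ii). The same bound proves (iii) for large fixed $B$. Smaller $B$ are covered because $\mathsf{Com}$ is nonincreasing in $B$. $\Box$

## V. Concluding Remarks

We have determined, to leading order, how many rounds a strongly monotone stochastic aggregative game requires at the optimal oracle complexity. The count is the sum of a term due to message length and a term due to sampling. With unrestricted messages, the $\mathcal O(\ln^2(1/\epsilon))$ bound of [1] becomes $\Delta\ln\ln(1/\epsilon)/\ln(1+2/d)+\mathcal O(1)$, and this is optimal on every connected graph.

The lower-order terms depend on $N$ and $\kappa$, and the tables grow exponentially with $d$. VS-TBR is therefore aimed at high accuracy and low-dimensional aggregates. The sharp dependence on $\kappa$ at moderate accuracy is not settled here.

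## References

[1] J. Lei and U. V. Shanbhag, "Linearly convergent variable sample-size schemes for stochastic Nash games: Best-response schemes and distributed gradient-response schemes," *IEEE Conference on Decision and Control*, 2018. arXiv:1810.10891.

[2] J. Lei and U. V. Shanbhag, "Distributed variable sample-size gradient-response and best-response schemes for stochastic Nash equilibrium problems over graphs," arXiv:1811.11246.

[3] G. Kotsalis, G. Lan, and T. Li, "Simple and optimal methods for stochastic variational inequalities, I: Operator extrapolation," arXiv:2011.02987.

[4] J. Koshal, A. Nedić, and U. V. Shanbhag, "Distributed algorithms for aggregative games on graphs," *Operations Research*, vol. 64, 2016.

[5] T. Wang, P. Yi, and J. Chen, "An optimal distributed algorithm with operator extrapolation for stochastic aggregative games," arXiv:2205.07003.

[6] R. Zhu, J. Zhang, and K. You, "Networked aggregative games with linear convergence," arXiv:2105.05465.

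[7] G. Carnevale, F. Fabiani, F. Fele, K. Margellos, and G. Notarstefano, "Distributed equilibrium seeking in aggregative games: Linear convergence under singular perturbations lens," arXiv:2505.21386.

[8] J. Duchi, F. Ruan, and C. Yun, "Minimax bounds on stochastic batched convex optimization," *Conference on Learning Theory*, PMLR 75, pp. 3065–3162, 2018.

[9] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," arXiv:1506.01900.

[10] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," arXiv:1702.08704.

[11] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *Journal of Complexity*, vol. 3, 1987.

[12] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM Journal on Computing*, vol. 22, 1993.

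[13] A. Yehudayoff, "Pointer chasing via triangular discrimination," *Combinatorics, Probability and Computing*, vol. 29, 2020.

[14] P. Tseng, "On linear convergence of iterative methods for the variational inequality problem," *Journal of Computational and Applied Mathematics*, vol. 60, 1995.

[15] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
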